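# A Subspace Trust-Region Method for Complementarity Problems Can Oscillate Between Two Solutions of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Zupke solve complementarity problems by a trust-region method that minimizes its model over a subspace containing the gradient and the Newton direction. We show that its local theory does not extend to nonisolated solutions. For every choice of the parameters, we construct a convex quadratic program and a linear program, each with an open set of starting points from which the iterates have exactly two accumulation points. Both are strictly complementary solutions, and the residual decreases only linearly. From the same starting points, the method with exact subproblem solutions converges Q-quadratically. The construction extends to any fixed number of additional Krylov directions. Its linear factor is arbitrarily close to the classical bound for restarted conjugate gradients. For a fixed NCP-function, we prove that this factor is asymptotically the worst possible for bounded sequences that accumulate only at positive solutions of a linear complementarity problem.

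**Key Words:** Linear complementarity problem, trust-region method, subspace minimization, nonisolated solutions, rate of convergence.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
In this paper $F(x)=Mx+q$ is affine, and accuracy is measured by $\operatorname{res}(x):=\|\min\{x,F(x)\}\|$. The NCP-functions of Kanzow and Kleinmichel [8],
$$\varphi_\lambda(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4),$$
turn the problem into the equation $\Phi_\lambda(x):=(\varphi_\lambda(x_i,F_i(x)))_{i=1}^n=0$. The merit function $\Psi_\lambda:=\frac12\|\Phi_\lambda\|^2$ is continuously differentiable.

Jiang, Fukushima, Qi and Sun [7] treat the case $\lambda=2$ by a trust-region method with exact subproblem solutions. Kanzow and Zupke [9] restrict the subproblem to a subspace, which in their implementation is spanned by the gradient and the Newton direction. They show that accumulation points are stationary [9, Theorem 3.6]. If one of them is a BD-regular solution, the whole sequence converges, and for affine $F$ it does so Q-quadratically [9, Theorem 3.10]. They conclude that the restriction to a subspace loses none of the convergence properties of the exact method.

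BD-regular solutions are isolated. However, every linear complementarity problem has a local error bound [13], and for smooth equations such a bound suffices for quadratic convergence of Levenberg–Marquardt methods to nonisolated solutions [16]. One might therefore hope to remove BD-regularity from [9], at least for monotone problems with strict complementarity.

We show that this is impossible. We allow the subspace to contain the Newton direction and $m$ Krylov directions, so that $m=1$ is the choice in [9]. For $\kappa>1$, put
$$\gamma=\gamma_m(\kappa):=2\left[\Big(\frac{\kappa+1}{\kappa-1}\Big)^m+\Big(\frac{\kappa-1}{\kappa+1}\Big)^m\right]^{-1}.\tag{1}$$
This is the classical bound for $m$ conjugate gradient steps on the normal equations of a matrix with condition number $\kappa$. In particular, $\gamma_1(\kappa)=(\kappa^2-1)/(\kappa^2+1)$ is the bound for steepest descent.

For all values of the algorithmic parameters, we give a convex quadratic program with $n=m+4$ and a linear program with $n=2m+7$. The nonzero singular values of $M$ lie in $[1,\kappa]$. On an open set of starting points:

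* the subspace method alternates between neighbourhoods of two distinct solutions, and each successful step multiplies the residual by a factor as close to $\gamma$ as we wish (Theorem 3.6);
* the exact method converges Q-quadratically (Theorem 3.8).

Both statements allow $\lambda$ to change in every iteration, as it may in the implementation of [9]. For fixed $\lambda$, Theorem 4.2 shows that a bounded sequence accumulating at a solution always reduces $\Psi_\lambda$ linearly over its successful iterations. If all accumulation points are positive solutions, the asymptotic residual factor is at most $\gamma$. In this setting the Newton direction thus does nothing to improve the worst case.

The closest earlier work known to us is by Rebjock and Boumal [12]. They show that exact steps based on the true Hessian can be long arbitrarily near nonisolated minima, because of small negative eigenvalues, whereas truncated conjugate gradient steps converge superlinearly. In our examples every model is strictly convex, and it is the inexact method that fails. Byrd, Schnabel and Shultz [3] observed that a single two-dimensional step can be much worse than the exact one. The linear convergence of Newton's method at singular solutions studied in [4, 10] concerns convergent sequences. Convergence of trust-region iterates for analytic functions is known under additional conditions on models and steps [1]. Our construction uses the two-cycles of steepest descent and of its $m$-step version, which go back to Akaike [2] and Forsythe [5].

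Section 2 recalls the algorithm and collects some estimates. Section 3 contains the examples, Section 4 the upper bounds, and Section 5 some variants and limitations.

Notation: Norms are Euclidean, vector inequalities hold componentwise, and $e_i$ is the $i$th unit vector. The B-subdifferential $\partial_B\Phi_\lambda(x)$ consists of all limits of Jacobians at points tending to $x$. A solution is BD-regular if all these matrices are nonsingular. A *positive solution* satisfies $x>0$ and $F(x)=0$, so it is strictly complementary.

## 2 Preliminaries

The following method is [9, Algorithm 3.1] with zero termination tolerance, except that $\lambda$ may vary.

**Algorithm 2.1**

*(S.0) Take $x^0\in\mathbb R^n$, $\Delta_0>0$, $\Delta_{\min}>0$, $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$ and $k:=0$.*

*(S.1) Pick $\lambda=\lambda_k\in(0,4)$. Stop if $g^k:=\nabla\Psi_\lambda(x^k)$ vanishes.*

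*(S.2) For some $H_k\in\partial_B\Phi_\lambda(x^k)$, let $d^k$ minimize $\psi_k(d):=\frac12\|\Phi_\lambda(x^k)+H_kd\|^2$ subject to $d\in V_k$ and $\|d\|\le\Delta_k$.*

*(S.3) Let*
$$r_k:=\frac{\Psi_\lambda(x^k)-\Psi_\lambda(x^k+d^k)}{\Psi_\lambda(x^k)-\psi_k(d^k)},\qquad
\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k,&r_k<\rho_1,\\ \max\{\Delta_{\min},\Delta_k\},&\rho_1\le r_k<\rho_2,\\ \max\{\Delta_{\min},\sigma_2\Delta_k\},&r_k\ge\rho_2.\end{cases}$$
*If $r_k\ge\rho_1$ (a successful iteration), put $x^{k+1}:=x^k+d^k$. Otherwise put $x^{k+1}:=x^k$. Increase $k$ and return to (S.1).*

Here $g^k=H_k^T\Phi_\lambda(x^k)$, see [8]. The *exact method* uses $V_k=\mathbb R^n$. The *$m$-subspace method* uses
$$V_k=\operatorname{span}\{d_N^k\}+\mathcal K_k,\qquad\mathcal K_k:=\operatorname{span}\{(H_k^TH_k)^ig^k\mid 0\le i<m\},$$
where the Newton direction $d_N^k:=-H_k^{-1}\Phi_\lambda(x^k)$ is left out if $H_k$ is singular.

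We need estimates that are uniform in $\lambda$. Bounds like (a) below are known from [15, 8].

**Lemma 2.2** *Let $\lambda\in(0,4)$ and $\alpha:=2-\lambda/2$.*

*(a) $|\varphi_\lambda(a,b)|\ge\frac\alpha2|\min\{a,b\}|$ for all $a,b$.*

*(b) If $a>0$ and $|b|\le a/2$, then $\varphi_\lambda$, $\partial_b\varphi_\lambda$ and $\partial_a\varphi_\lambda$ equal*
$$-\alpha b,\qquad-\alpha\qquad\text{and}\qquad-\alpha\frac\lambda4\Big(\frac ba\Big)^2,$$
*respectively, up to factors $1+O(|b|/a)$ with absolute constants.*

**Proof.** The square root $R$ in $\varphi_\lambda$ lies between $|a-b|$ and $|a+b|$. Whenever the denominators are nonzero,
$$\varphi_\lambda=\frac{-2\alpha ab}{R+a+b},\qquad\partial_b\varphi_\lambda=-\frac{\alpha a+\varphi_\lambda}{R},\qquad\partial_a\varphi_\lambda=\frac{-\alpha\lambda b^2}{R\,(2R+2a+(\lambda-2)b)} .$$
This gives (b), and also (a) for $a,b\ge0$. Otherwise we may assume $a=\min\{a,b\}<0$. Then $R\ge b+(\lambda-2)a/2$ yields $\varphi_\lambda\ge\alpha|a|$. $\square$

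By [9, Proposition 2.1], row $i$ of $H\in\partial_B\Phi_\lambda(x)$ is $a_ie_i^T+b_ie_i^TM$. The coefficients are bounded, and $(a_i,b_i)=\nabla\varphi_\lambda(x_i,F_i(x))$ unless $x_i=F_i(x)=0$. Euler's identity for the homogeneous function $\varphi_\lambda$ therefore gives
$$[\Phi_\lambda(x)+H(y-x)]_i=a_iy_i+b_iF_i(y)\qquad\text{for all }y.\tag{2}$$

Steps and ratios do not change if we replace $\Phi_\lambda$ and $H$ by $G:=-\Phi_\lambda/\alpha$ and $J:=-H/\alpha$. Suppose that $x>0$ and that $\zeta=\zeta(x):=\max_i|F_i(x)|/x_i$ is small. Lemma 2.2 and (2) show that
$$J=B(M+T),\qquad G(x)+J(y-x)=B\,(F(y)+Ty),\tag{3}$$
where $B$ and $T=\operatorname{diag}(t_i)$ are diagonal and, uniformly in $\lambda$,
$$B=I+O(\zeta),\qquad t_i=\frac\lambda4\Big(\frac{F_i(x)}{x_i}\Big)^2(1+O(\zeta)),\qquad G_i(x)=F_i(x)(1+O(\zeta)).\tag{4}$$

We also recall two standard facts about Chebyshev polynomials. Let $p$ be the Chebyshev polynomial of degree $m$ for the interval $[1,\kappa^2]$, scaled so that $p(0)=1$. Then $|p|\le\gamma$ on this interval, and
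$$p(\nu_j)=(-1)^j\gamma\quad\text{at}\quad\nu_j:=\frac{\kappa^2+1}2-\frac{\kappa^2-1}2\cos\frac{j\pi}m,\qquad j=0,\dots,m.\tag{5}$$
With $c_0=c_m=1$ and $c_j=2$ otherwise, discrete orthogonality gives
$$\sum_{j=0}^m(-1)^jc_j\nu_j^{\,i}=0\qquad(0\le i<m).\tag{6}$$

## 3 Inexact Trust-Region Methods at Nonisolated Solutions

Throughout this section we fix the parameters $\Delta_0,\Delta_{\min},\rho_1,\rho_2,\sigma_1,\sigma_2$, as well as $m\ge1$, $\kappa>1$ and $\varepsilon\in(0,\gamma)$.

The solution set of our examples is a segment. Near it, the Newton direction is long and almost parallel to the segment, and its orientation depends on the direction of $F(x)$. The Krylov part of the step makes this direction alternate. We arrange that the Newton direction then points alternately beyond the two ends of the segment.

### 3.1 Construction

*The matrices.* Vectors are padded with zeros to the required length. Consider the orthonormal vectors
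$$v:=\tfrac1{\sqrt5}(1,-1,1,1,-1)^T,\qquad z^0:=\tfrac1{\sqrt2}(0,0,1,0,1)^T,\qquad z^1:=\tfrac1{\sqrt6}(0,0,-1,2,1)^T$$
and $z^j:=e_{j+4}$ for $2\le j\le m$. Define the positive semidefinite matrix
$$Q:=I-vv^T+\sum_{j=1}^m(\sqrt{\nu_j}-1)\,z^j(z^j)^T\in\mathbb R^{(m+4)\times(m+4)} .$$
Its rank is $m+3$, so $Q^2=A^TA$ for some $A\in\mathbb R^{(m+3)\times(m+4)}$. We take either
$$M=Q\qquad\text{or}\qquad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.$$
In the first case, the complementarity problem is the optimality system of a convex quadratic program over $x\ge0$. In the second it is the optimality system of a linear program $\min\{c^Tz\mid Az\ge b,\ z\ge0\}$, where $q=(c,-b)$.

In both cases $d^TMd\ge0$ for all $d$, and $\ker M=\ker M^T=\mathbb Rv$. The distinct eigenvalues of $S:=MM^T$ on $v^\perp$ are $\nu_0,\dots,\nu_m$, and $Sz^j=\nu_jz^j$.

*The step lengths.* Choose positive numbers $h_0,h,\bar\Delta$ with
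$$\begin{gathered}\sigma_1h<h_0\le h,\qquad h_0\in\{\sigma_1^j\Delta_0\mid j\ge0\},\qquad h\in\{\sigma_1^j\bar\Delta\mid j\ge0\},\\ \bar\Delta=\max\{\Delta_{\min},\sigma_2h_0\}=\max\{\Delta_{\min},\sigma_2h\}.\end{gathered}\tag{7}$$
This is always possible. Take $\bar\Delta=\Delta_{\min}$ and $h=\sigma_1^j\Delta_{\min}\le\min\{\Delta_0,\Delta_{\min}/\sigma_2\}$, and let $h_0$ be the largest of the numbers $\sigma_1^i\Delta_0$ not exceeding $h$. For the values $\Delta_0=10$, $\Delta_{\min}=10^{-2}$, $\sigma_1=\frac12$, $\sigma_2=2$ used in [9], one may also take $h_0=h=5$ and $\bar\Delta=10$. Put
$$D:=\max\{\Delta_0,\bar\Delta\},\qquad\delta:=\tfrac14\min\{\sigma_1,1-\sigma_1\}\,h,\qquad\ell:=\tfrac h2+\delta,\qquad s_0^*:=\tfrac h2-h_0 .$$

*The mapping.* For a number $L\ge4\ell$ to be fixed below, let
$$\bar x:=\tfrac1{\sqrt5}(\ell,\ell,L,\dots,L)^T,\qquad F(x):=M(x-\bar x),\qquad x(s):=\bar x+sv .$$
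Any solution satisfies $0\le(x-\bar x)^TF(x)=-\bar x^TF(x)$, and hence $F(x)=0$. The solution set is therefore $\{x(s)\mid|s|\le\ell\}$, and $x(s)>0$ for $|s|<\ell$.

Let $\Sigma$ be the unit sphere of $v^\perp$. We describe a point $x$ with $F(x)\ne0$ by the coordinates
$$s:=v^T(x-\bar x),\qquad\omega:=\|F(x)\|,\qquad u:=F(x)/\omega\in\Sigma .$$
Since $M$ is invertible on $v^\perp$, they determine $x$, and $x=x(s)+O(\omega)$.

*The two residual directions.* Let $u^\pm\in\Sigma$ be obtained by normalizing
$$\sum_{j=0}^m(\pm1)^j\sqrt{c_j/\nu_j}\;z^j .$$
For $u\in\Sigma$, put $W(u):=(Su,\dots,S^mu)$. Let $C(u)$ be the projection of $u$ onto the orthogonal complement of the range of $W(u)$, and let $\Gamma(u):=C(u)/\|C(u)\|$. The next lemma is the elementary case of the two-cycles in [2, 5].

**Lemma 3.1** *We have $C(u^\pm)=\gamma u^\mp$. For $u\in\Sigma$ near $u^\pm$, the matrix $(u,W(u))$ has rank $m+1$, the maps $C$ and $\Gamma$ are smooth, and $\Gamma(\Gamma(u))=u$.*

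**Proof.** By (5), $p(S)u^\pm=\gamma u^\mp$. This vector differs from $u^\pm$ by an element of the range of $W(u^\pm)$, and it is orthogonal to that range by (6). Hence it equals $C(u^\pm)$.

A vector $u$ near $u^\pm$ has nonzero components in all $m+1$ eigenspaces of $S$ on $v^\perp$. Thus $u,Su,\dots,S^mu$ form a basis of an $S$-invariant subspace $E$. This gives the rank statement and the smoothness.

The vector $u':=\Gamma(u)$ lies in $E$ and is near $u^\mp$, so the range of $W(u')$ is a hyperplane in $E$. Its normal line in $E$ contains $\Gamma(u')$. It also contains $u$, because $u^TS^iu'=(u')^TS^iu=0$ for $1\le i\le m$. Thus $\Gamma(u')=\pm u$, and continuity gives the plus sign. $\square$

*The choice of $L$.* For a diagonal matrix $T\ge0$ with $v^TTv>0$, put
$$\tilde s(T):=-\frac{v^TT\bar x}{v^TTv}=\frac{(t_2-t_1)\ell+(t_5-t_3-t_4)L}{t_1+\dots+t_5}\in[-L,L].$$
Further, define
$$T_0(s,u):=\operatorname{diag}\Big(\frac{u_i^2}{x_i(s)^2}\Big),\qquad\tau(s,u):=\tilde s(T_0)-s=-\frac{v^TT_0\,x(s)}{v^TT_0v}.$$
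The first five components of $u^\pm$ are proportional to $(0,0,1\mp\beta,\pm2\beta,1\pm\beta)$, where $\beta:=\sqrt{c_1/(3\nu_1)}\in(0,1)$. Consequently,
$$\lim_{L\to\infty}\frac{\tau(s,u^\pm)}L=\pm\frac{2\beta(1\mp\beta)}{1+3\beta^2}$$
uniformly for $|s|\le h/2$. For large $L$ we thus have
$$\pm\tau(s,u^\pm)\ge\max\{3D,\,2h/\varepsilon\}\qquad(|s|\le h/2).\tag{8}$$

A second condition is needed only for the exact method. Let
$$P:=I-vv^T,\qquad w:=T_0(s_0^*,u^+)\,x(h/2),\qquad f:=-Pw .$$
We have $w_1=w_2=0$, so $f_1=-f_2=v^Tw/\sqrt5$. As $L\to\infty$, we have $Lw_i\to\sqrt5(u_i^+)^2$. Hence $Lf$ converges, and $Lv^Tw\to(u_3^+)^2+(u_4^+)^2-(u_5^+)^2\ne0$. For large $L$ it follows that $f_1\ne0$ and
$$\Big(\frac{f_i\,x_1(h/2)}{f_1\,x_i(h/2)}\Big)^2\le\frac{\ell}{20L}\qquad(i\ge3),\tag{9}$$
because the left-hand side is $O(L^{-2})$. We fix $L\ge4\ell$ satisfying (8) and (9).

Finally, put $\gamma':=(1+\gamma)/2$. Choose a compact neighbourhood $\mathcal U$ of $[-h/2,h/2]\times\{u^+,u^-\}$ in $(-\ell,\ell)\times\Sigma$ on which Lemma 3.1 applies and
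$$u_3\ne0,\qquad\|C(u)\|\le\gamma',\qquad\pm\tau(s,u)\ge2D\ \text{ for $u$ near }u^\pm .$$

In the rest of this section, constants in $O$-terms and smallness thresholds may depend on the data fixed so far. They do not depend on $\lambda$, the point or the radius.

### 3.2 Oscillation of the Subspace Method

We begin by locating the Newton point.

**Lemma 3.2** *Fix $c>0$. Let $x>0$ have sufficiently small $\zeta(x)$, and suppose that $v^TTv\ge c\|T\|>0$. Then $J$ is nonsingular, and $y:=x+d_N$ satisfies*
$$F(y)=-Ty,\qquad v^TTy=0,\qquad y=x(\tilde s(T))+O(\|T\|).$$

**Proof.** If $(M+T)d=0$, then $d^TMd\ge0$ forces $Td=0$ and thus $Md=0$. Since $Tv\ne0$, we get $d=0$. The first two assertions about $y$ follow from (3) and $v^TM=0$.

Write $y=x(s')+y^\perp$ with $y^\perp\perp v$. From $My^\perp=-Ty$ we obtain $y^\perp=O(\|T\|(1+|s'|))$. From $v^TTy=0$ we obtain $s'=\tilde s(T)+O(\|y^\perp\|)$. As $\|T\|$ is small, $s'$ is bounded, and the last assertion follows. $\square$

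In the next three lemmas, $x$ has coordinates $(s,u)\in\mathcal U$ and sufficiently small $\omega$, and the radius is $\Delta\in[h_0,D]$. Put $\bar t:=\lambda\omega^2/4$. By (3), (4) and Lemma 3.2,
$$G=\omega u+O(\omega^2),\quad J=M+O(\omega),\quad T=\bar t\,(T_0+O(\omega)),\quad d_N=\tau v+O(\omega),\tag{10}$$
where $G=G(x)$. We write $d$ for the step, $y:=x+d$ for the trial point and $e:=G+Jd$ for the model residual. We also put $s':=s+\operatorname{sgn}(\tau)\Delta$.

The model is strictly convex, and its minimizer $d_N\in V_k$ lies outside the trust region. Hence $\|d\|=\Delta$, and there is a multiplier $\mu\ge0$ with
$$e^TJd'=-\mu\,d^Td'\qquad\text{for all }d'\in V_k.\tag{11}$$

**Lemma 3.3** *The $m$-subspace step satisfies $y=x(s')+O(\omega)$, $\|e\|\le\gamma'\omega$ and*
$$F(y)=\Big(1-\frac\Delta{|\tau|}\Big)\,\omega\,C(u)+O(\omega^2).$$

**Proof.** Let $K$ have the columns $\omega^{-1}(J^TJ)^iJ^TG$ for $0\le i<m$. Then $K=O(1)$ and $JK=W+O(\omega)$, where $W=W(u)$. Write $d=\theta d_N+\omega Ka$ with $a\in\mathbb R^m$, so that
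$$e=(1-\theta)G+\omega JKa .$$
The smallest singular value of $(u,W)$ is bounded away from zero on $\mathcal U$. Since $\|e\|\le\|G\|$, both $\theta$ and $a$ are bounded. Therefore
$$d=\theta\tau v+O(\omega),\qquad|\theta|=\Delta/|\tau|+O(\omega)\le\tfrac23 .$$
In particular, $d^Td_N=\theta\tau^2+O(\omega)$ is bounded away from zero.

Taking $d'=d_N$ in (11) gives $e^TG=\mu\,d^Td_N$, so $\mu=O(\omega^2)$. Taking the columns of $K$ then gives $W^Te=O(\omega^2)$. Together with $e/\omega=(1-\theta)u+Wa+O(\omega)$, this yields
$$e=(1-\theta)\,\omega\,C(u)+O(\omega^2).$$
Thus $\mu\,d^Td_N=e^TG=\omega^2\big((1-\theta)\|C(u)\|^2+O(\omega)\big)>0$, and so $\theta>0$. This proves the first two claims. The third follows from $F(y)=B^{-1}e-Ty=e+O(\omega^2)$. $\square$

The exact step moves along the segment in the same way, but it leaves a much smaller residual.

**Lemma 3.4** *The exact step satisfies $y=x(s')+O(\omega)$, $\|e\|\le\gamma'\omega$ and*
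$$F(y)=-\bar t\,\big(PT_0\,x(s')+O(\omega)\big).$$

**Proof.** The step to $x(s)$ is feasible and has the model residual $BTx(s)=O(\bar t)$. Hence $e=O(\bar t)$ and $F(y)=B^{-1}e-Ty=O(\bar t)$. It follows that $Md=O(\omega)$, so $d=\pm\Delta v+O(\omega)$.

Condition (11) now reads $(M^T+T)Be=-\mu d$. Multiplication by $v^T$ gives
$$v^TTBe=-\mu\,v^Td.\tag{12}$$
Thus $\mu=O(\bar t^2)$, which implies $M^TBe=O(\bar t^2)$ and $PBe=O(\bar t^2)$. Since $B=I+O(\omega)$, we obtain $PB^{-1}e=O(\omega\bar t)$. Therefore
$$F(y)=PF(y)=-PTy+O(\omega\bar t).$$

It remains to determine the sign of $v^Td$. By the definition of $\tau$,
$$v^TB^{-1}e=v^TTy=\bar t\,\big(v^TT_0v\,(v^Td-\tau)+O(\omega)\big).$$
The left-hand side of (12) is consequently $\bar t^2\big((v^TT_0v)^2(v^Td-\tau)+O(\omega)\big)$. As $|\tau|\ge2\Delta$, it has the sign of $-\tau$. Hence $v^Td$ has the sign of $\tau$. $\square$

**Lemma 3.5** *For both steps, the ratio $r$ in (S.3) has the following properties.*

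*(a) If $|s'|\ge\ell+\delta$, then $\|G(y)\|\ge\delta/6$ and $r<0$.*

*(b) If $|s'|\le\ell-\delta/2$, then $r=1+O(\omega)>\rho_2$.*

**Proof.** In case (a), $y_1$ or $y_2$ is at most $-\delta/3$, and Lemma 2.2 (a) applies. In case (b), the components of $y$ are positive and bounded away from zero. By (3) and (4), $G(y)=F(y)+O(\omega^2)=e+O(\omega^2)$. Hence $\|G(y)\|^2-\|e\|^2=O(\omega^3)$, whereas $\|G\|^2-\|e\|^2\ge(1-\gamma'^2)\omega^2+O(\omega^3)$. $\square$

Our starting points form the nonempty open set
$$\Omega_\eta:=\{x\mid\omega>0,\ \ |s-s_0^*|+\|u-u^+\|+\omega<\eta\}.$$
Its closure contains the positive solution $x(s_0^*)$.

**Theorem 3.6** *Let $F$ be either mapping from Subsection 3.1, and let $\eta>0$ be sufficiently small. For every $x^0\in\Omega_\eta$ and every choice of $\lambda_k\in(0,4)$, the $m$-subspace method generates an infinite bounded sequence with the following properties.*

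*(a) All matrices $H_k$ are nonsingular.*

*(b) There are exactly two accumulation points. They are positive solutions at distance $h$ from each other.*

*(c) In every successful iteration,*
$$\gamma-\varepsilon<\frac{\operatorname{res}(x^{k+1})}{\operatorname{res}(x^k)}<\gamma .$$

**Proof.** Let $(s_j,u_j,\omega_j)$ be the coordinates after $j$ successful iterations. For $j\ge1$, put $h_j:=h$ and $s_j^*:=(-1)^{j+1}h/2$. Put $u_j^*:=u^+$ for even $j$ and $u_j^*:=u^-$ for odd $j$, and let
$$E_j:=|s_j-s_j^*|+\|u_j-u_j^*\|+\omega_j .$$
Fix $\bar E\in(0,\delta/2]$ so small that $E_j\le\bar E$ implies $(s_j,u_j)\in\mathcal U$ and all the smallness requirements used below.

(i) Suppose that $E_j\le\bar E$, and that the first radius tried at this point is $\Delta_0$ if $j=0$ and $\bar\Delta$ otherwise. The sign of $\tau$ is $(-1)^j$. By (7), repeated reduction of the radius leads to $h_j$. Every earlier radius is at least
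$$h_j/\sigma_1\ge h_j+(1-\sigma_1)h\ge h_j+4\delta .$$
Since $|s_j^*+(-1)^jh_j|=h/2$, Lemma 3.5 (a) shows that these earlier steps are rejected. By Lemma 3.5 (b), the step with radius $h_j$ has $r>\rho_2$. The next radius is therefore $\bar\Delta$, and Lemma 3.3 gives
$$s_{j+1}=s_j+(-1)^jh_j+O(\omega_j),\qquad u_{j+1}=\Gamma(u_j)+O(\omega_j),\tag{13}$$
$$0<\frac{\omega_{j+1}}{\omega_j}=\Big(1-\frac{h_j}{|\tau(s_j,u_j)|}\Big)\|C(u_j)\|+O(\omega_j)\le\gamma'.\tag{14}$$

(ii) Suppose that $E_0,\dots,E_j\le\bar E$. Then (13) and Lemma 3.1 yield
$$s_{i+1}-s_{i+1}^*=s_i-s_i^*+O(\omega_i)\quad(i\le j),\qquad u_{i+2}=u_i+O(\omega_i)\quad(i<j),\tag{15}$$
as well as $u_1=u^-+O(\eta)$. By (14), $\sum_{i\le j+1}\omega_i\le\eta/(1-\gamma')$. Summing (15) gives $E_{j+1}\le c\,\eta$, with $c\ge1$ independent of $j$. If $c\,\eta\le\bar E$, induction shows that (i) applies for all $j$.

(iii) Statement (a) now follows from Lemma 3.2. By (15), $s_j-s_j^*$ tends to a limit $s_\infty$ with $|s_\infty|\le\delta/2$. Since $\omega_j\to0$, the accumulation points are $x(s_\infty\pm h/2)$. This proves (b).

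At every iterate we have $\operatorname{res}=\omega$. By (14),
$$\frac{\omega_{j+1}}{\omega_j}=\Big(1-\frac{h_j}{|\tau(s_j^*,u_j^*)|}\Big)\gamma+O(\eta).$$
The leading term takes at most three values, and they lie in $[\gamma-\varepsilon/2,\gamma)$ by (8). This proves (c) for small $\eta$. $\square$

### 3.3 Quadratic Convergence of the Exact Method

We next show that the exact method converges to the endpoint $x^*:=x(\ell)$. Consider the conditions
$$x>0,\quad\|x-x^*\|\le\frac h4,\quad\zeta(x)\le\zeta_0,\quad0<t_1\le\frac{t_2}{50},\quad t_i\le\frac{\ell}{10L}\,t_1\ \ (i\ge3),\tag{16}$$
and write $\xi:=t_1/t_2$. The second condition keeps all components other than $x_2$ positive and bounded away from zero.

**Lemma 3.7** *Let $\zeta_0$ be sufficiently small, and let $x$ satisfy (16). Then the Newton step exists and has $r>\rho_2$. The point $y=x+d_N$ again satisfies (16), for any new value of $\lambda$, and*
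$$\tfrac14\ell\xi\le\|y-x^*\|\le4\ell\xi,\qquad\xi(y)\le2\xi^2,\qquad\|F(y)\|=O(\|F(x)\|^2).$$

**Proof.** We have $v^TTv\ge t_2/5=\|T\|/5$, so Lemma 3.2 applies. For $Y:=\sqrt5\,y$ it gives $Y_1+Y_2=2\ell+O(\zeta^2)$ and $|Y_i|\le3L$ for all $i$. The equation $v^TTy=0$ reads
$$(t_1+t_2)Y_2=t_1(Y_1+Y_2)+t_3Y_3+t_4Y_4-t_5Y_5 .$$
The last three terms contribute at most $0.9\,\ell t_1$ in absolute value. Hence
$$\tfrac12\ell\xi\le Y_2\le3\ell\xi .$$
It follows that $F(y)=-Ty=O(t_1)$.

The point $y$ is therefore within $O(t_1)=O(\zeta^2\xi)$ of the line $\{x(s)\}$. On this line $\|x(s)-x^*\|=\sqrt5\,|x_2(s)|$. Thus $\|y-x^*\|=Y_2+O(\zeta^2\xi)$, which gives the stated bounds. Since $\ell\le5h/8$, we obtain $\|y-x^*\|\le h/20$. Together with $y_2>0$, this shows $y>0$.

We have $|F_i(y)|/y_i=t_i$, so $\zeta(y)=t_2\le2\zeta^2\le\zeta_0$. By (4), the ratios $t_1/t_2$ and $t_i/t_1$ are squared, up to factors $1+O(\zeta(y))\le2$. This proves $\xi(y)\le2\xi^2$ and the remaining conditions in (16).

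Finally, $t_1=O(F_1(x)^2)$ and $F_1(x)=O(\zeta)$. Hence $\|F(y)\|=O(\|F(x)\|^2)$ and $r=1-\|G(y)\|^2/\|G(x)\|^2=1-O(\zeta^2)>\rho_2$. $\square$

**Theorem 3.8** *Let $F$ be either mapping from Subsection 3.1, and let $\eta>0$ be sufficiently small. For every $x^0\in\Omega_\eta$ and every choice of $\lambda_k\in(0,4)$, the exact method takes only full Newton steps after its first successful iteration. Both $x^k\to x^*$ and $\operatorname{res}(x^k)\to0$ hold Q-quadratically.*

**Proof.** By Lemmas 3.4 and 3.5, the first accepted radius is $h_0$, as in the proof of Theorem 3.6. The new point satisfies
$$y=x(h/2)+O(\eta),\qquad F(y)=\bar t\,(f+O(\eta)).$$
As $\eta\to0$, the following limits hold at $y$, uniformly in $x^0$ and $\lambda$:
$$\|y-x^*\|\to\delta\le\frac h8,\qquad\zeta\to0,\qquad\frac{t_1}{t_2}\to\Big(\frac{\delta}{h+\delta}\Big)^2\le\frac1{81}.$$
Here we used $f_1=-f_2\ne0$. For $i\ge3$, the ratio $t_i/t_1$ tends to the left-hand side of (9). Thus $y$ satisfies (16) if $\eta$ is small.

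The radius is now $\bar\Delta>h$, while a Newton step from a point satisfying (16) has length at most $h/2$. By Lemma 3.7 and induction, all further steps are accepted Newton steps, and the radius never decreases. Moreover, $\xi\to0$. For two consecutive Newton points $y$ and $y^+$, the same lemma gives
$$\|y^+-x^*\|\le8\ell\xi^2\le\frac{128}{\ell}\,\|y-x^*\|^2,$$
where $\xi$ belongs to the predecessor of $y$. The statement about the residual follows because $\operatorname{res}=\|F\|$ under (16). $\square$

Over any finite number of iterations, the gap between the two methods persists for strongly convex programs, to which [9, Theorem 3.10] does apply.

**Corollary 3.9** *Let $M=Q$, and fix $\lambda$ and $x^0\in\Omega_\eta$, with $\eta$ as in Theorems 3.6 and 3.8. There is a constant $c$ such that, for every sufficiently small $\mathrm{tol}>0$, some mapping $F(x)+\mu x$ with $\mu=\mu(\mathrm{tol})\in(0,1)$ has the following property. The exact method reaches $\operatorname{res}<\mathrm{tol}$ within $\log_2\log(1/\mathrm{tol})+c$ iterations, whereas the $m$-subspace method needs at least*
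$$\frac{\log(1/\mathrm{tol})}{\log(1/(\gamma-\varepsilon))}-c .$$

**Proof.** For $\mu=0$, both counts follow from Theorems 3.6 and 3.8, with strict inequalities for the residuals. For a given tolerance, only finitely many iterations are involved. In each of them $x^k>0$, the matrix $H_k$ is nonsingular, and $r_k\notin[\rho_1,\rho_2]$. In the subspace method, the $m+1$ vectors spanning $V_k$ are independent, by the proof of Lemma 3.3. The steps and ratios therefore depend continuously on the point and on $\mu$. For small $\mu$ the same radii occur, and the residuals change arbitrarily little. $\square$

## 4 Upper Bounds

We now show that the rate in Theorem 3.6 cannot be made worse. In this section $F$ is an arbitrary affine mapping, $\lambda$ is fixed, and the algorithm is assumed not to terminate. The first result is a relative of the local error bound from [13].

**Lemma 4.1** *Every solution has a neighbourhood on which $\|\nabla\Psi_\lambda(x)\|\ge c\,\|\Phi_\lambda(x)\|$ for some $c>0$.*

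**Proof.** Otherwise there are points $x^j$ tending to a solution $x^*$ with $\epsilon_j:=\|\Phi_\lambda(x^j)\|>0$ and $\nabla\Psi_\lambda(x^j)=o(\epsilon_j)$. By Lemma 2.2 (a), we may pass to a subsequence along which each of the $2n$ quotients $x_i^j/\epsilon_j$ and $F_i(x^j)/\epsilon_j$ is bounded or tends to $+\infty$. For each $i$, at least one of the two is bounded.

Let $Z$ be the polyhedron of all $y$ with $y\ge0$ and $F(y)\ge0$ for which the components belonging to bounded quotients vanish. It contains $x^*$, and $x^j$ violates its constraints by $O(\epsilon_j)$. By Hoffman's theorem [6], the distance to a nonempty polyhedron is bounded by a constant times the constraint violation. Hence there are $y^j\in Z$ with $y^j-x^j=O(\epsilon_j)$.

Apply (2) to $x^j$ and $y^j$. If both quotients with index $i$ are bounded, the right-hand side is zero. If $x_i^j/\epsilon_j\to\infty$, Lemma 2.2 (b) shows that it is
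$$a_iy_i^j=O\big((\epsilon_j/x_i^j)^2\,x_i^j\big)=o(\epsilon_j).$$
The remaining case is symmetric. Therefore $H(x^j-y^j)=\Phi_\lambda(x^j)+o(\epsilon_j)$ for $H\in\partial_B\Phi_\lambda(x^j)$, and
$$\nabla\Psi_\lambda(x^j)^T(x^j-y^j)=\epsilon_j^2\,(1+o(1)).$$
The left-hand side is $o(\epsilon_j^2)$, a contradiction. $\square$

**Theorem 4.2** *Let $F$ be affine, $\lambda$ fixed and $g^k\in V_k$. Suppose that $\{x^k\}$ is bounded and has a solution among its accumulation points.*

*(a) There is $\theta<1$ such that $\Psi_\lambda(x^{k+1})\le\theta\,\Psi_\lambda(x^k)$ for all sufficiently large successful $k$.*

*(b) Suppose in addition that $V_k\supseteq\mathcal K_k$, that all accumulation points are positive solutions, and that the nonzero singular values of $M$ lie in an interval $[\varsigma,\kappa\varsigma]$ with $\varsigma>0$. Then, over the successful iterations,*
$$\limsup_{k\to\infty}\frac{\operatorname{res}(x^{k+1})}{\operatorname{res}(x^k)}\le\gamma_m(\kappa).$$

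**Proof.** (a) The merit values decrease to zero, so all accumulation points are solutions and $g^k\to0$. By Lemma 4.1 and compactness, $\|g^k\|\ge c\|\Phi_\lambda(x^k)\|$ for large $k$.

The gradient of $\varphi_\lambda^2$ is positively homogeneous of degree one and smooth off the origin. Hence $\nabla\Psi_\lambda$ is Lipschitz continuous. Since $\{H_k\}$ is bounded, $\Psi_\lambda(x^k+d^k)-\psi_k(d^k)=O(\Delta_k^2)$. Powell's estimate [9, Lemma 3.2] states that
$$\Psi_\lambda(x^k)-\psi_k(d^k)\ge\tfrac12\|g^k\|\min\{\Delta_k,\ \|g^k\|/\|H_k^TH_k\|\}.$$
Thus there is $c'>0$ such that every iteration with $\Delta_k\le c'\|g^k\|$ is successful. In particular, there are infinitely many successful iterations.

An iteration follows either a success or a failure at the same point. Therefore $\Delta_k\ge\min\{\Delta_{\min},\sigma_1c'\|g^k\|\}$ for $k\ge1$. For large successful $k$, the decrease is consequently at least a fixed multiple of $\|g^k\|^2$, and hence of $\Psi_\lambda(x^k)$.

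(b) For some $c>0$ and all large $k$, we have $x_i^k\ge2c$ for every $i$, and $\omega:=\|F(x^k)\|=\operatorname{res}(x^k)\to0$. The vector $F(x^k)$ lies in the range of $M$, because $F$ has a zero. Since $p(0)=1$, there is $d\in\mathcal K_k$ with $d=O(\omega)$ and
$$G+Jd=p(JJ^T/\varsigma^2)\,G=p(MM^T/\varsigma^2)\,F(x^k)+O(\omega^2).$$
Put $\underline\Delta:=\min\{\Delta_{\min},\sigma_1c\}$. If $\Delta_k\ge\underline\Delta$, this $d$ is feasible for large $k$. The model residual $e$ of $d^k$ then satisfies $\|e\|\le\gamma\omega+O(\omega^2)$.

For trial points $y$ in a bounded set with all $y_i\ge c$, equations (3) and (4) show that $F(y)$ and $G(y)$ both equal $e+O(\omega^2)$. Hence late iterations with $\underline\Delta\le\Delta_k\le c$ have $r_k=1+O(\omega)$ and are successful. After one late success, the radius thus never falls below $\underline\Delta$. Applying the same estimate to $y=x^{k+1}$ gives $\|F(x^{k+1})\|\le\gamma\omega+O(\omega^2)$ for all large successful $k$. $\square$

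By Theorem 3.6, the constant in (b) is best possible for the $m$-subspace method, for every $m$ and $\kappa$, even among linear programs.

## 5 Final Remarks

Theorem 3.6 of [9] cannot be strengthened to convergence of the whole sequence, even for linear programs with a bounded solution set. In Theorem 3.10 of [9], BD-regularity cannot be replaced by the combination of monotonicity, strict complementarity, a local error bound and nonsingularity of all $H_k$. Both accumulation points in our examples are solutions, so a residual-based stopping test is eventually met. The cost lies in the rate, which for $m=1$ can be arbitrarily close to the worst case of steepest descent.

Two variants mentioned in [9] behave in the same way.

* Powell's dogleg step [11] is $(1-\theta)d_C+\theta d_N$, where $d_C=O(\omega)$ minimizes the model along the gradient and $\theta=\Delta/|\tau|+O(\omega)$. Its model residual is $(1-\theta)(G+Jd_C)$. Hence Lemma 3.3 and Theorem 3.6 hold for this step with $m=1$.
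* For fixed $\lambda$, a nonmonotone rule in the style of [14] replaces $r_k$ by the maximum of $r_k$ and a ratio based on an earlier merit value. This changes nothing, because by Lemma 3.5 (a) every rejected point has a larger merit value than $x^0$.

Our results assume exact arithmetic, and we give no estimate for the size of $\Omega_\eta$. Quadratic convergence of the exact method is proved only for starting points in this set. Whether bounded sequences of the exact method can fail to converge on other monotone linear complementarity problems is not settled here.
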